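# A short proof of the existence of prederivatives for gamma paraconvex set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ning proved that if a $C$-$\gamma$-paraconvex set-valued mapping $G$, with $\gamma\ge1$, splits on a ball into a nonempty uniformly bounded part and a convex part of the cone $C$ containing the origin, then $G+C$ is Lipschitz on a smaller ball, and $G$ and $G+C$ have strict prederivatives there. We give a short proof that uses the definition of paraconvexity once and needs no cancellation law. It works in normed spaces, for every $\gamma>0$ and every convex cone. It also gives a smaller Lipschitz modulus, which is optimal for $\gamma=1$. The same estimate yields their existence theorem for pseudo strict prederivatives, under their interiority condition but without closedness of the graph.

**MSC:** 49J52; 49J53

**Keywords:** $\gamma$-paraconvex set-valued mapping; prederivative; Lipschitz continuity

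## 1 Introduction

A prederivative, in the sense of Ioffe [1], is a positively homogeneous set-valued mapping that controls the increments of a given mapping to first order. Gaydu, Geoffroy and Marcelin [2] constructed prederivatives of convex set-valued mappings and applied them to set optimization. Huang and Ning [3] extended these constructions to the $\gamma$-paraconvex mappings of Rolewicz [4].

The central result of [3] is its Theorem 3.2, on strict prederivatives of $C$-$\gamma$-paraconvex mappings that are locally bounded up to a part of $C$. Its proof works with whole values of $G$. It uses the convexity of the values of $G+C$, adds a set to both sides of an inclusion, passes to a closure, applies Rådström's cancellation law [5], and then removes the closure. The other existence result, [3, Theorem 3.1], is deduced from an error bound of Huang and Li [6]. This suggests two questions. Is cancellation needed at all? Do both theorems come from one direct estimate?

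In this paper, we show that no cancellation is needed and that one estimate suffices. The idea is to follow a single point $y$ of a value of $G$. If $w$ is a point of another value, then

$$y=\big((1-\theta)y+\theta w\big)+\theta(y-w).$$

Paraconvexity locates the first term, and boundedness controls the second. This gives Lemma 3.1, and each existence theorem follows by choosing the two parameters of that lemma. The proofs rely on no outside result.

The ingredients are classical. Prolonging a segment is the usual way to show that a bounded convex function is locally Lipschitz (see Roberts and Varberg [7] and, for vector functions, Cobzaş [8]), and it is also the first step in [3]. Estimating distances by convex combinations of points of a graph goes back at least to Robinson [9]. See Li and Singer [10] for convex mappings, and Jourani [11] and Huang and Li [6] for paraconvex ones. Lemma 3.1 is a simple relative of these estimates, the closest being the one from [6] quoted as [3, Lemma 3.1], and we do not claim it as a new principle. Our contribution is the observation that such an estimate takes two lines to prove and, applied to the bounded part of $G$, replaces the whole cancellation argument.

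## 2 Preliminaries

Below, $X$ and $Y$ are real normed spaces with closed unit balls $B_X$ and $B_Y$, and $G:X\rightrightarrows Y$ is a set-valued mapping. We write

$$\mathrm{Dom}(G)=\{x\mid G(x)\ne\emptyset\},\qquad \mathrm{Gr}(G)=\{(x,y)\mid y\in G(x)\},$$

and $G^{-1}(S)=\{x\mid G(x)\cap S\neq\emptyset\}$ for $S\subseteq Y$. The letter $C$ denotes a nonempty convex cone in $Y$, so that $0\in C$, $C+C=C$ and $\lambda C=C$ for $\lambda>0$. The mapping $x\mapsto G(x)+C$ is denoted by $G+C$.

**Definition 2.1** ([3, 4]) Given $\gamma>0$ and $r\ge0$, the mapping $G$ is *$C$-$\gamma$-paraconvex with modulus $r$* if, for all $x,z\in X$ and $\theta\in[0,1]$,

$$(1-\theta)G(x)+\theta G(z)\subseteq G\big((1-\theta)x+\theta z\big)+C+r\min\{\theta,1-\theta\}\|x-z\|^\gamma B_Y. \tag{2.1}$$

When $C=\{0\}$, it is called *$\gamma$-paraconvex*.

**Definition 2.2** The mapping $G$ is *Lipschitz on $\Omega\subseteq X$ with modulus $L$* if $G(x)\subseteq G(u)+L\|x-u\|B_Y$ for all $x,u\in\Omega$.

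**Definition 2.3** ([2]) Suppose that $\Phi:X\rightrightarrows Y$ is *positively homogeneous*, that is, $0\in\Phi(0)$ and $\Phi(\lambda x)=\lambda\Phi(x)$ for all $x\in X$ and $\lambda>0$.

(i) $\Phi$ is a *strict prederivative* of $G$ at $\bar x$ if every $\varepsilon>0$ admits an open neighborhood $U$ of $\bar x$ with
$$G(x)\subseteq G(u)+\Phi(x-u)+\varepsilon\|x-u\|B_Y,\quad\forall x,u\in U.$$

(ii) $\Phi$ is a *pseudo strict prederivative* of $G$ at $(\bar x,\bar y)\in\mathrm{Gr}(G)$ if every $\varepsilon>0$ admits open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with
$$G(x)\cap V\subseteq G(u)+\Phi(x-u)+\varepsilon\|x-u\|B_Y,\quad\forall x,u\in U.$$

For $L\ge0$, the mappings $x\mapsto L\|x\|B_Y$ and $x\mapsto L\|x\|B_Y+C$ are clearly positively homogeneous.

## 3 Existence of prederivatives

This section begins with the pointwise estimate. We then apply it to strict and to pseudo strict prederivatives.

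**Lemma 3.1** *Let $\gamma>0$, $r\geq0$, $t>0$, $M\ge0$, let $G$ be $C$-$\gamma$-paraconvex with modulus $r$, and let $y\in G(x)$. Suppose that $G(z)$ meets $y+MB_Y$ for every $z\in x+tB_X$. Then*

$$y\in G(u)+C+\Big(\frac Mt+rt^{\gamma-1}\Big)\|x-u\|B_Y,\quad\forall u\in x+tB_X.$$

*Proof* The case $u=x$ is trivial. Otherwise put $\theta:=\|x-u\|/t\in(0,1]$ and $z:=x+(u-x)/\theta$, so that $\|x-z\|=t$ and $u=(1-\theta)x+\theta z$. Choose $w\in G(z)$ with $\|y-w\|\le M$. By (2.1),

$$y=\big((1-\theta)y+\theta w\big)+\theta(y-w)\in G(u)+C+\theta(rt^\gamma+M)B_Y,$$

which is the assertion. $\square$

**Theorem 3.1** *Let $\alpha,\eta,\gamma>0$ and $r\ge0$, and let $G$ be $C$-$\gamma$-paraconvex with modulus $r$. Suppose that $\bar x+\alpha B_X\subseteq\mathrm{Dom}(G)$ and that, for every $x\in\bar x+\alpha B_X$,*

$$G(x)=A(x)+E(x),\qquad A(x)\subseteq\eta B_Y,\qquad 0\in E(x)\subseteq C. \tag{3.1}$$

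*Let $\Phi(\cdot):=L\|\cdot\|B_Y$, where*

$$L\ge L_0:=\frac{8\eta}{3\alpha}+r\Big(\frac{3\alpha}{4}\Big)^{\gamma-1}.$$

*Then, with $U:=\{x\in X\mid\|x-\bar x\|<\alpha/4\}$:*

(i) *$G+C$ is Lipschitz on $\bar x+\frac\alpha4B_X$ with modulus $L$;*

(ii) *$\Phi$ is a strict prederivative of $G+C$ at every point of $U$;*

(iii) *$\Phi+C$ is a strict prederivative of $G$ at every point of $U$.*

*Proof* By assumption, $\emptyset\ne A(z)\subseteq G(z)\subseteq A(z)+C$ for all $z\in\bar x+\alpha B_X$. Fix $x,u\in\bar x+\frac\alpha4B_X$ and $y\in A(x)$, and put $t:=3\alpha/4$. Then $u\in x+tB_X\subseteq\bar x+\alpha B_X$. For $z\in x+tB_X$, any point of $A(z)$ lies in $G(z)$ and within $2\eta$ of $y$. So Lemma 3.1 applies with $M=2\eta$ and gives $y\in G(u)+C+L_0\|x-u\|B_Y$. Since $y\in A(x)$ is arbitrary and $C+C=C$,

$$G(x)\subseteq G(x)+C\subseteq A(x)+C\subseteq G(u)+C+\Phi(x-u).$$

This proves (i). It also gives the inclusions required for (ii) and (iii), with the neighborhood $U$ for every $\varepsilon>0$. $\square$

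**Remark 3.1** Theorem 3.2 of [3] has the following additional hypotheses: $X$ and $Y$ are complete, $C$ is closed, each $E(x)$ is convex, $r>0$ and $\gamma\ge1$. It asserts (i)–(iii) for

$$L=\frac{16\eta}{\alpha}+r\Big(\frac{3\alpha}{4}\Big)^{\gamma-1},$$

with (ii) and (iii) at the points of $\bar x+\frac\alpha8B_X$. Since this $L$ exceeds $L_0$ and $\bar x+\frac\alpha8B_X\subseteq U$, Theorem 3.1 contains that result in full. The choice $A=G$, $E\equiv\{0\}$ gives [3, Corollary 3.1], the case of uniformly bounded values.

The next example, which is not needed for the proofs, shows that $L_0$ cannot be lowered in (i) when $\gamma=1$, whatever the values of $\alpha$, $\eta$ and $r$.

**Example 3.1** Take $X=Y=\mathbb R$, $C=\mathbb R_+$ and $\bar x=0$. Choose $\varepsilon\in(0,\alpha/4)$ with $r\varepsilon\le2\eta$, and put

$$s:=\frac\alpha4-\varepsilon,\qquad k:=\frac{2\eta-r\varepsilon}{\alpha-s},\qquad p(x):=\max\{x-s,0\},\qquad h(x):=\min\{p(x),\varepsilon\}.$$

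Let $f:=-\eta+kp+rh$ and $G(x):=\{f(x)\}$. The function $h$ is nondecreasing and $1$-Lipschitz. Hence, for $x\le z$, $\theta\in[0,1]$ and $u=(1-\theta)x+\theta z$,

$$h(u)-(1-\theta)h(x)-\theta h(z)\le(1-\theta)\big(h(u)-h(x)\big)\le\theta(1-\theta)(z-x).$$

As $kp$ is convex, $G$ is $C$-$1$-paraconvex with modulus $r$. Moreover, $f$ is nondecreasing with $f(-\alpha)=-\eta$ and $f(\alpha)=\eta$, so (3.1) holds with $A=G$ and $E\equiv\{0\}$.

On $[s,\alpha/4]$ the slope of $f$ is $k+r$. Every Lipschitz modulus of $(G+C)(x)=[f(x),+\infty)$ on $[-\alpha/4,\alpha/4]$ is therefore at least $k+r$. This number tends to $\frac{8\eta}{3\alpha}+r=L_0$ as $\varepsilon\to0$.

**Theorem 3.2** *Let $\eta,\delta,\gamma>0$ and $r\ge0$, and let $G$ be $\gamma$-paraconvex with modulus $r$. Suppose that $(\bar x,\bar y)\in\mathrm{Gr}(G)$ and $\bar x+\eta B_X\subseteq G^{-1}(\bar y+\delta B_Y)$. Then $\Phi(\cdot):=L\|\cdot\|B_Y$, where*

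$$L:=\frac2\eta\Big(\delta+\frac\eta2+r\Big(\frac\eta2\Big)^\gamma\Big),$$

*is a pseudo strict prederivative of $G$ at $(\bar x,\bar y)$.*

*Proof* Let $U$ be the open ball of radius $\eta/4$ about $\bar x$, and $V$ the open ball of radius $\eta/2$ about $\bar y$. Fix $x,u\in U$ and $y\in G(x)\cap V$, and put $t:=\eta/2$. Then $u\in x+tB_X\subseteq\bar x+\eta B_X$. For $z\in x+tB_X$, the set $G(z)$ meets $\bar y+\delta B_Y\subseteq y+(\delta+\frac\eta2)B_Y$. Lemma 3.1, with $C=\{0\}$ and $M=\delta+\frac\eta2$, gives $y\in G(u)+\Phi(x-u)$. $\square$

**Remark 3.2** This is [3, Theorem 3.1], with the same constant. The completeness of the spaces and the closedness of $\mathrm{Gr}(G)$, both assumed there, are not needed.

## 4 Conclusion

Both existence theorems of [3] follow from one application of the paraconvexity inclusion to two points of the graph. Under the decomposition (3.1), this removes the cancellation argument, covers all $\gamma>0$, and divides the term $16\eta/\alpha$ of the Lipschitz modulus by six. The resulting modulus is optimal for $\gamma=1$. The Pareto optimality conditions in [3, Section 4] take a prederivative as given and have separate direct proofs, which we have not revisited.
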